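# How Many Name Spaces Does a One-Pass Translation of LPOD or CR-Prolog₂ Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Yang translate logic programs with ordered disjunction (LPOD) into answer set programs with weak constraints by giving each assumption program its own copy, or *name space*, of the regular rules. We determine how many copies are needed when the rest of the translation is arbitrary but independent of the regular rules. For every preference order on degree lists, the worst-case answer is an invariant κ defined by unrelated two-element chains. For m rules with n options each, we compute κ exactly for the inclusion criterion, and asymptotically, for fixed n, for the Pareto criterion.

The same invariant governs translations that do not copy rules. Suppose two sets of constraints, over the head atoms and s further atoms, are translated separately into non-disjunctive programs with weak constraints. For a fixed order and s → ∞, the least number of atoms the two parts must share is (κ+o(1))s/log s. No complexity assumption is used.

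For CR-Prolog₂ with m non-regular rules, the worst-case number of name spaces is within m² of $\binom{m-1}{\lfloor (m-1)/2\rfloor}$, however long the heads are.

## 1 Introduction

Weak constraints rank answer sets on a single scale, whereas qualitative preferences leave many answer sets incomparable. Lee and Yang (2018) nevertheless reduced LPOD (Brewka 2002) to standard ASP with weak constraints. Their device is to put many candidate answer sets inside one answer set, each in its own name space. If the ordered rules have n₁,…,nₘ options, the regular part of the program is copied (n₁+1)⋯(nₘ+1) times.

They note two drawbacks. The ground program can be exponentially large, and the translation is only "almost" modular, since the arguments of atoms grow when ordered rules are added.

This paper asks how many name spaces are really needed. One might expect to need one for each preferred degree list. Fewer suffice, because different optimal answer sets may display different preferred answer sets. The exact number is an invariant κ of the preference order. A sound translation with k < κ name spaces reports, on some program, at most k of its κ preferred answer sets.

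For m ordered rules with n options each, the worst-case numbers are as follows. Asymptotics are for fixed n.

| Criterion | Lee and Yang | Necessary and sufficient |
|---|---|---|
| cardinality, penalty-sum | $(n+1)^m$ | $1$ |
| inclusion or Pareto, $n=2$ | $3^m$ | $\binom{m-1}{\lfloor (m-1)/2\rfloor}$ |
| inclusion | $(n+1)^m$ | formula (7), which is $\Theta(n^m/m^{(n-1)/2})$ |
| Pareto | $(n+1)^m$ | $(1+o(1))\,n^m\sqrt{3/(2\pi(n^2-1)m)}$ |

A bound on copying leaves room for cleverer encodings. We therefore also consider arbitrary translations into non-disjunctive programs that treat two parts of the input separately. The number of atoms the parts must share turns out to be asymptotically κ times what is needed with no preference at all, even with unbounded program size, weights and priority levels. For rule-by-rule translations of this kind, the growth of the arguments is therefore unavoidable under the inclusion and Pareto criteria.

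CR-Prolog₂ (Balduccini and Mellarkod 2003) is cheaper. With m non-regular rules, its worst-case number of name spaces is $(1+o(1))2^m/\sqrt{2\pi m}$, and long heads do not increase it.

Section 2 treats LPOD, Section 3 treats CR-Prolog₂, and Section 4 discusses related work. All proofs are in the appendix.

## 2 Name Spaces for LPOD

### 2.1 Review: LPOD

Programs are finite and propositional, [n] = {1,…,n}, and logarithms are binary.

**Syntax:** An LPOD Π of signature σ consists of a set $\Pi_{reg}$ of usual ASP rules and a set $\Pi_{od}$ of m ≥ 1 rules
$$i:\quad C_i^1\times\dots\times C_i^{n_i}\leftarrow Body_i\qquad(n_i\ge2).$$

**Semantics:** The l-th *option* of rule i is $C_i^l\leftarrow Body_i,\ not\ C_i^1,\dots,not\ C_i^{l-1}$. Choosing one option for each ordered rule gives a *split program*. Answer sets of split programs are *candidate answer sets*.

A candidate S satisfies rule i to degree 1 if $Body_i$ is false in S, and otherwise to the least degree l with $C_i^l\in S$. Thus S has a *degree list* in $P=[n_1]\times\dots\times[n_m]$.

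For d ∈ P let $d^{-1}(l)=\{i: d_i=l\}$. Each of the four criteria used by Lee and Yang is a strict partial order on P. We write d ≻ e for "d is preferred to e".

1. **Cardinality:** $|d^{-1}(l)|>|e^{-1}(l)|$ at the first l where these numbers differ.
2. **Inclusion:** $d^{-1}(l)\supsetneq e^{-1}(l)$ at the first l where these sets differ.
3. **Pareto:** $d\ne e$ and $d_i\le e_i$ for all i.
4. **Penalty-sum:** $\sum d_i<\sum e_i$.

A candidate is *preferred* if its degree list is maximal among the degree lists of candidates. Unless a criterion is named, ≻ may be any strict partial order on P.

A weak constraint `:~ Body. [w@l]` charges the integer w at level l when its body is true. Charges of different weak constraints add up. *Optimal* answer sets minimize the totals, highest level first.

### 2.2 Separated Families of Degree Lists

A *separated family of size k* consists of distinct elements $u_1,\dots,u_k,v_1,\dots,v_{k-1}$ of P among which the only comparisons are
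$$u_1\succ v_1,\quad\dots,\quad u_{k-1}\succ v_{k-1}.$$
So it has k−1 unrelated two-element chains and one isolated element $u_k$. Let **κ** be the largest size of a separated family.

For V ⊆ P, let $beat(V)=\{e\in P: d\succ e\text{ for some }d\in V\}$. The next proposition says that κ lists can do all the eliminating, even if one of them is prescribed.

**Proposition 1.** *For every F ⊆ P and every maximal element z of F, there is V ⊆ F with z ∈ V, |V| ≤ κ and beat(V) = beat(F).*

**Example 1.** The hotel program of Lee and Yang has the ordered rules
$$close\times med\times far\times tooFar,\qquad star4\times star3\times star2.$$
Its candidates have degree lists (1,3), (2,2) and (4,1), and all three are Pareto-preferred.

For the Pareto order on [4]×[3] we have κ = 2. The lists (1,2) ≻ (1,3) and (2,1) form a separated family. Conversely, incomparable lists differ in both coordinates. Of the 4+3 available coordinate values, a chain uses up at least three and the isolated element uses two, so there is no room for a second chain.

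### 2.3 Turning LPOD into Programs with the Fewest Name Spaces

For an expression E over σ, let E(j) be the result of replacing each atom a by a(j). Fix σ, $\Pi_{od}$ and ≻. A *translation with k name spaces* maps Π to the union of a fixed *control program* K and the rules
$$Head(j)\leftarrow on(j),\ Body(j)\qquad(Head\leftarrow Body\in\Pi_{reg},\ j\in[k]).\tag{1}$$
The program K does not depend on $\Pi_{reg}$, but is otherwise unrestricted. It may have any size, may use disjunction, aggregates and weak constraints, and may derive the atoms a(j).

The translation *reports* X if some optimal answer set S contains an atom pAS(j) with $X=\{a\in\sigma: a(j)\in S\}$. It is *sound* if, for every $\Pi_{reg}$, it reports only preferred answer sets. It is *correct* if it always reports exactly these. Lee and Yang's lpod2asp is a correct translation in this sense, with assumption degree lists as the indices j and *ap* in the role of *on*.

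We define a translation ns(Π) with κ name spaces. Below, j ∈ [κ], i ∈ [m] and l ∈ [nᵢ].

**1.** Each name space chooses its own split program:
$$on(j).\qquad 1\{opt(i,1,j);\dots;opt(i,n_i,j)\}1.\tag{2}$$
$$C_i^l(j)\leftarrow opt(i,l,j),\ Body_i(j),\ not\ C_i^1(j),\dots,not\ C_i^{l-1}(j).\tag{3}$$

**2.** Its degree list is computed by
$$\begin{aligned}&body_i(j)\leftarrow Body_i(j).\qquad deg(i,1,j)\leftarrow not\ body_i(j).\\&deg(i,l,j)\leftarrow body_i(j),\ C_i^l(j),\ not\ C_i^1(j),\dots,not\ C_i^{l-1}(j).\end{aligned}\tag{4}$$

**3.** The name spaces jointly beat as many degree lists as possible. With Deg(d,j) abbreviating $deg(1,d_1,j),\dots,deg(m,d_m,j)$, we include, for d, e ∈ P,
$$beaten(e)\leftarrow Deg(d,j)\quad(d\succ e).\qquad\qquad {:}{\sim}\ beaten(e).\ [-1@1]\tag{5}$$
$$pAS(j)\leftarrow Deg(d,j),\ not\ beaten(d).\tag{6}$$

For lower bounds we use the *plain* ordered part Π₀, whose bodies are empty and whose head atoms are all distinct. Its signature σ₀ consists of these atoms.

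**Theorem 1.** *Let ≻ be a strict partial order on P.*

*(a) For every σ and $\Pi_{od}$, the translation ns, which has κ name spaces, is correct.*

*(b) For every sound translation for Π₀ with k name spaces, there is a set R of constraints such that Π₀ ∪ R has exactly κ preferred answer sets and at most k of them are reported. In particular, correctness requires k ≥ κ.*

*Example 1 (Continued).* Here lpod2asp uses 20 name spaces and ns uses two. The list (2,2) beats five lists, including all those beaten by (1,3) or (4,1). In an optimal answer set, one name space holds the hotel with degree list (2,2) and the other holds any hotel. All three hotels are reported.

### 2.4 The Four Preference Criteria

**Theorem 2.** *(a) For the cardinality and penalty-sum criteria, κ = 1.*

*(b) For the inclusion criterion with n₁ = … = nₘ = n,*
$$\kappa=\max\left\{\frac{m!}{c_1!\cdots c_n!\,(c_{n-1}+c_n+1)}\ :\ c_l\in\mathbb Z_{\ge0},\ \sum_l c_l=m-1\right\}.\tag{7}$$
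*For fixed n this is $\Theta(n^m/m^{(n-1)/2})$. For n = 2, where inclusion and Pareto coincide, it equals*
$$\gamma(m):=\binom{m-1}{\lfloor (m-1)/2\rfloor}.$$

*(c) For the Pareto criterion with n₁ = … = nₘ = n fixed and m → ∞,*
$$\kappa=(1+o(1))\,n^m\sqrt{\frac{3}{2\pi(n^2-1)m}}.$$

For instance, ten rules with three options need 2,400 name spaces under inclusion in the worst case, while lpod2asp uses 1,048,576.

### 2.5 Translations That Do Not Copy Rules

We now drop the form (1). Let τ be a set of s ≥ 1 new atoms, let σ = σ₀ ∪ τ, and let $\Pi_0^s$ be Π₀ together with a choice rule {p} for each p ∈ τ. The inputs are the programs $\Pi_0^s\cup R_1\cup R_2$, where R₁ and R₂ are sets of constraints over σ.

A *two-module translation* consists of the following.

- A finite set I of atoms, the *interface*.
- Arbitrary maps T₁, T₂ from sets of constraints to finite ground programs made of normal rules, choice rules {a} ← Body, constraints and weak constraints. Every atom common to T₁(R₁) and T₂(R₂) must belong to I.
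- An arbitrary *decoder*. It receives R₁ and the restriction of an answer set to the atoms of T₁(R₁) and I, and returns a possibly empty family of subsets of σ.

The penalties of the two modules are added. (In ASP-Core-2, weak constraints with a common tuple are charged only once. Such a tuple acts as an auxiliary atom, and counts towards I if both modules use it.)

The translation is *correct* if, for all R₁ and R₂, the sets decoded from the optimal answer sets of T₁(R₁) ∪ T₂(R₂) are exactly the preferred answer sets of the input. It is *one-way* if no atom of I ever occurs in a head of T₂(R₂).

**Theorem 3.** *Let ≻ be a strict partial order on P, and let $L=\kappa\,(s-2\log(2\kappa s))$.*

*(a) Every correct two-module translation satisfies $|I|\log(2|I|+1)\ge L$. If it is one-way, then $|I|\ge L$.*

*(b) There is a correct one-way translation with $|I|=\kappa|\sigma|$. There is a correct translation with $|I|=b$ whenever $b!\ge2^{\kappa|\sigma|}$.*

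*Hence, for fixed ≻ and s → ∞, the least interface has (κ+o(1))s/log s atoms, and the least one-way interface has (κ+o(1))s atoms.*

The bound is already strong for small s. If s ≥ 6 log κ + 16, then $s^2\le2^{s/2}$, so
$$L/\kappa\ \ge\ s/2-2-2\log\kappa\ \ge\ \log(2\kappa+1),$$
and therefore |I| ≥ κ. Under inclusion or Pareto with fixed n, a signature of O(m) atoms thus forces exponentially many shared atoms.

This explains the growing arguments in lpod2asp. Consider a correct translation into the above target language that has a fixed part, containing all weak constraints, and a group of rules for each regular rule. Both may depend on σ and $\Pi_{od}$. Suppose its ground atoms are built from p predicates of arity at most a and c constants, without function symbols.

Taking all these atoms as I gives $p\,c^a\ge\kappa$. So, under inclusion or Pareto with fixed n, if p and c are polynomial in |σ|, the arity must be Ω(m/log m). If moreover c is bounded, it must be Ω(m).

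## 3 Name Spaces for CR-Prolog₂

### 3.1 Review: CR-Prolog₂

We use the definition as presented by Lee and Yang (2018).

**Syntax:** Besides regular rules, a program has m ≥ 1 indexed rules. Each is an ordered rule, a *cr-rule* $Head\stackrel{+}{\leftarrow}Body$, or an *ordered cr-rule*, that is, a cr-rule with an ordered head. The signature σ may contain atoms prefer(i,i′), where i and i′ index cr-rules or ordered cr-rules.

**Semantics:** The program $H_\Pi$ is built in three steps. First, each cr-rule or ordered cr-rule i receives the ordinary arrow and the extra body atom appl(i). Second, each rule i with an ordered head and resulting body $B_i$ is replaced by
$$\begin{aligned}&C_i^l\leftarrow B_i,\ appl(choice(i,l)).&&fired(i)\leftarrow appl(choice(i,l)).\\&\bot\leftarrow B_i,\ not\ fired(i).&&prefer(choice(i,l),choice(i,l+1))\quad(l<n_i).\end{aligned}$$
Third, *isPreferred* is defined as the transitive closure of *prefer*, subject to
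$$\bot\leftarrow isPreferred(r,r).\qquad\bot\leftarrow appl(r),\ appl(r'),\ isPreferred(r,r').$$

A *generalized answer set* is an answer set of $H_\Pi$ extended by any set of its *appl* atoms as facts. S *dominates* S′ if appl(r) ∈ S, appl(r′) ∈ S′ and isPreferred(r,r′) ∈ S ∩ S′ for some r, r′. Undominated generalized answer sets are *candidates*. The *preferred answer sets* are the projections onto σ of the candidates whose sets of *appl* atoms are inclusion-minimal among candidates.

**Example 2.** Take the choice rule {a} and the ordered rule 1: b × c ← a. There is a candidate with no *appl* atom, in which a is false. Every candidate containing a has an *appl* atom. So ∅ is the only preferred answer set.

Lee and Yang's crp2asp also reports {a,b}, because both sets come from the same assumption program. Part (c) of their Theorem 2 therefore fails on this program under the stated semantics. For this reason we work directly with $H_\Pi$.

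### 3.2 Turning CR-Prolog₂ into Programs with Few Name Spaces

Translations with k name spaces are defined as in Section 2.3, with the non-regular rules in place of $\Pi_{od}$. Our translation crns(Π) has γ(m) + m² name spaces.

**1.** Name space j contains the fact on(j), a copy of $H_\Pi$, and a choice rule for each *appl* atom.

**2.** The name spaces collect evidence of domination at the higher priority level. Here i ≠ i′ are rule indices and l < l′.
$$\begin{aligned}&threat(i,i')\leftarrow appl(i,j),\ isPreferred(i,i',j).&&{:}{\sim}\ threat(i,i').\ [-1@2]\\&worse(i,l')\leftarrow appl(choice(i,l),j).&&{:}{\sim}\ worse(i,l').\ [-1@2]\end{aligned}\tag{8}$$

**3.** Dominated name spaces are marked:
$$\begin{aligned}&bad(j)\leftarrow threat(i,i'),\ appl(i',j),\ isPreferred(i,i',j).\\&bad(j)\leftarrow worse(i,l),\ appl(choice(i,l),j).\end{aligned}\tag{9}$$
So are those in which an ordered cr-rule i is only half applied:
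$$bad(j)\leftarrow appl(i,j),\ not\ fired(i,j).\qquad bad(j)\leftarrow fired(i,j),\ not\ appl(i,j).\tag{10}$$

**4.** The others are compared by the rules they use. We add $used(i,j)\leftarrow appl(i,j)$ and $used(i,j)\leftarrow fired(i,j)$. For X ⊆ [m], let Used(X,j) be the conjunction of literals saying that used(i,j) holds exactly for i ∈ X. Then we add
$$\begin{aligned}&beaten(Y)\leftarrow Used(X,j),\ not\ bad(j)\quad(X\subsetneq Y\subseteq[m]).\qquad{:}{\sim}\ beaten(Y).\ [-1@1]\\&pAS(j)\leftarrow Used(X,j),\ not\ bad(j),\ not\ beaten(X).\end{aligned}\tag{11}$$

**Theorem 4.** *(a) For every signature and every m non-regular rules, the translation crns, which has γ(m) + m² name spaces, is correct.*

*(b) Theorems 1(b) and 3(a) hold for CR-Prolog₂ with κ = γ(m) when Π₀ consists of the cr-rules $a_i\stackrel{+}{\leftarrow}$ (i ∈ [m]) with distinct atoms $a_i$.*

*Example 2 (Continued).* Here m = 1, so there are two name spaces. Every optimal answer set derives beaten({1}) from a name space that uses no rule. By (11), only ∅ is reported.

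For ten ordered cr-rules with three options each, crns has 226 name spaces, while crp2asp has 1,048,576.

## 4 Related Work and Conclusion

We have shown that one invariant of the preference order determines both the number of name spaces and the asymptotic size of the interface in one-pass translations of LPOD. The name-space technique is due to Lee and Yang (2018). Our translations differ in letting each name space choose its content, and in maximizing the number of beaten lists rather than the number of active name spaces.

The closest earlier evidence that some blow-up is needed is conditional. Brave reasoning with Pareto- or inclusion-preferred answer sets is $\Sigma_2^P$-complete (Brewka et al. 2004), whereas for normal programs with weak constraints it is in $\Delta_2^P$ (Buccafurri et al. 2000). This excludes polynomial-time translations unless the polynomial hierarchy collapses. It does not give the number of copies, and it does not apply to control programs of unrestricted size. That the two counting criteria can be expressed by weights, as in Theorem 2(a), is well known.

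Other approaches lie outside our models. Gebser et al. (2011) obtain one-pass encodings of inclusion and Pareto preferences by reification and disjunctive saturation. The asprin system (Brewka et al. 2023) uses repeated solver calls.

The Boolean case of Theorem 2(b) is known from extremal set theory (Bollobás 1965; Katona and Tarján 1983; Griggs et al. 1984). Our proof extends the usual permutation count to the inclusion order. The construction for Theorem 2(c) adapts that of Katona and Nagy (2015) from the Boolean lattice to grids.

Communication arguments are established in knowledge compilation (Bova et al. 2016). The proof of Theorem 3 follows the product method of Impagliazzo and Williams (2010), with sparse random sets as in Babai et al. (1986). To handle unbounded weights, it uses the even-splitting property of tropical medians (Comăneci and Joswig 2024, building on work of Tokuyama and Nakano). The factor log s comes from the order in which atoms are derived, an effect known from treewidth (Hecher 2022).

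Our results concern copies and shared atoms, not total size. The control programs remain exponential in m. The hard inputs for Theorem 3 are large, so no superpolynomial bound in the input length follows. We have not determined the additive term for CR-Prolog₂ exactly.

## Appendix A: Proof of Proposition 1

Let M be the set of maximal elements of F. By finiteness and transitivity, beat(M) = beat(F). Choose an inclusion-minimal V ⊆ M with z ∈ V and beat(V) = beat(F). By minimality, each u ∈ V∖{z} beats some $v_u\in P$ that no other member of V beats.

The elements $v_u$ are distinct. They lie outside V, because V is an antichain. No $v_u$ beats a member of V, since u would then beat it too. If $v_u\succ v_{u'}$, then $u\succ v_{u'}$, so u = u′, contradicting irreflexivity.

Thus V and the elements $v_u$ form a separated family of size |V| with isolated element z. Hence |V| ≤ κ. ∎

## Appendix B: Proof of Theorem 1

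**(a)** Once the atoms in (2) are chosen, rules (1) and (3) form κ split programs on disjoint signatures. The remaining rules are stratified definitions of new atoms. By splitting (Lifschitz and Turner 1994), each answer set holds a κ-tuple of candidates in its name spaces, and every κ-tuple occurs, repetitions included. If there are no candidates, there are no answer sets, and we are done.

Otherwise, let F be the set of degree lists of candidates. An answer set whose tuple has the set V ⊆ F of degree lists contains beaten(e) exactly for e ∈ beat(V) ⊆ beat(F). By Proposition 1, equality is attainable. So the answer set is optimal iff beat(V) = beat(F).

In that case, (6) derives pAS(j) iff the degree list of name space j is maximal in F. Hence ns is sound.

Conversely, let X be preferred, with degree list z, and take V from Proposition 1. Put X in one name space, put candidates realizing V∖{z} in others, and fill the rest with X. The resulting answer set is optimal and reports X.

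**(b)** The candidates of Π₀ are the sets $S_d=\{C_1^{d_1},\dots,C_m^{d_m}\}$ for d ∈ P, and $S_d$ has degree list d. For F ⊆ P, let $R_F$ contain, for each d ∉ F, the constraint whose body is the complete description of $S_d$ by literals over σ₀. The preferred answer sets of $\Pi_0\cup R_F$ are the $S_d$ with d maximal in F.

For an answer set S of the control program K, let
$$view(S)=\{d\in P:\ on(j)\in S\text{ and }\{a\in\sigma_0:a(j)\in S\}=S_d\text{ for some }j\}.$$
Then |view(S)| ≤ k. The copies (1) of $R_F$ are constraints. So the answer sets of the translation of $\Pi_0\cup R_F$ are the answer sets S of K with view(S) ⊆ F, with unchanged penalties. Call the optimal ones *F-optimal*. It follows that:

> (∗) If S is F-optimal and view(S) ⊆ F′ ⊆ F, then S is F′-optimal, and every F′-optimal set is F-optimal.

Let F be a separated family of size κ. It has κ maximal elements, so if there is no F-optimal set, $R=R_F$ works.

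Otherwise, choose an F-optimal S, taking one that reports $S_{u_\kappa}$ if there is one. If S reports $S_{u_\kappa}$, then $u_\kappa\in view(S)$. For if not, (∗) with $F'=F\setminus\{u_\kappa\}$ would contradict soundness.

Now put $F'=view(S)\cup\{v_1,\dots,v_{\kappa-1},u_\kappa\}$. This set has exactly κ maximal elements: $u_\kappa$ and one from each chain. By (∗), anything reported for F′ is also reported for F. By soundness for both programs, it is $S_{u_i}$ for some $u_i\in F'$.

If i < κ, then $u_i\in view(S)$ by the definition of F′. If i = κ, the same holds by the choice of S. So at most k sets are reported for $R=R_{F'}$. ∎

## Appendix C: Proof of Theorem 2

Write ⪰ for "≻ or =", and put $v_\kappa=u_\kappa$. In a separated family, the intervals $\{w:u_i\succeq w\succeq v_i\}$ are pairwise unrelated. Indeed, w ⪰ w′ for members of distinct intervals i and i′ would give $u_i\succeq v_{i'}$. Also, t pairwise unrelated two-element chains show κ ≥ t, by deleting the lower element of one chain.

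**(a)** Both criteria compare the values of a function into a totally ordered set. So if $u_1\succ v_1$, every other element is comparable with $u_1$ or $v_1$. Hence κ = 1.

**(b)** Let N be the maximum in (7).

*Lower bound.* Take maximizing $c_1,\dots,c_n$ and put $r=c_{n-1}+c_n+1$. Choose disjoint sets of $c_1,\dots,c_{n-2}$ rules to receive degrees 1,…,n−2. Let a be the least of the r remaining rules. Give degree n−1 to $c_{n-1}$ of the other r−1 rules, and degree n to the rest. Giving a the degree n−1 or n yields a two-element chain. The number of these chains is
$$\frac{m!}{c_1!\cdots c_{n-2}!\,r!}\binom{r-1}{c_{n-1}}=N.$$
In particular, N is an integer.

Consider lists from two different chains. If they first differ at a degree l ≤ n−2, their sets of rules of degree l are distinct and of equal size. Otherwise they have the same a, and their sets of degree n−1, with a removed, are distinct and of equal size. In both cases the lists are incomparable. Hence κ ≥ N.

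*Upper bound.* Write $d_{\le l}=\{i:d_i\le l\}$. Then d ≻ e iff $d_{\le l}\supsetneq e_{\le l}$ at the first l where these sets differ.

An ordering of [m] *respects* d if every $d_{\le l}$ is an initial segment of it. Two lists respected by the same ordering are equal or comparable. For a separated family of size κ, let $E_i$ be the set of orderings that respect some member of the i-th interval. These sets are nonempty and pairwise disjoint.

Fix i < κ and write u, v for $u_i,v_i$. Let l ≤ n−1 be the first level at which $u_{\le l}\ne v_{\le l}$, and pick $a\in u_{\le l}\setminus v_{\le l}$. Define two lists that agree with v on $v_{\le l}$:

- w has value l+1 everywhere else;
- w′ has value l at a, and value n everywhere else.

For every h we have $w'_{\le h}\subseteq u_{\le h}$ and $v_{\le h}\subseteq w_{\le h}$. Thus u ⪰ w′ ≻ w ⪰ v.

Put $c_h=|v^{-1}(h)|$ for h < l, $c=|v^{-1}(l)|$ and $c'=m-|v_{\le l}|-1$. List the rules of v-degree 1,…,l in consecutive blocks, followed by the c′ remaining rules other than a. Then insert a anywhere after the first l−1 blocks. The ordering respects w if a comes after all of block l, and respects w′ otherwise. Therefore
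$$|E_i|\ \ge\ c_1!\cdots c_{l-1}!\;c!\,c'!\,(c+c'+1)\ \ge\ m!/N.$$
The last step uses the tuple $(c_1,\dots,c_{l-1},0,\dots,0,c,c')$ in (7). Since $E_\kappa$ is nonempty, (κ−1)m!/N < m!. As N is an integer, κ ≤ N.

Finally, $c_n+1\le r\le m$ for every tuple in (7). So N lies between the largest n-part multinomial coefficients of m−1 and of m, and Stirling's formula gives the stated order. For n = 2 we have r = m, so N = γ(m).

**(c)** Let W be the largest number of lists in $[n]^m$ with the same sum. By the local central limit theorem,
$$W=(1+o(1))\,n^m\sqrt{6/(\pi(n^2-1)m)},$$
and every integer within a fixed distance of m(n+1)/2 is the sum of (1+o(1))W lists. We show κ = (1/2+o(1))W.

*Upper bound.* The grid $[n]^m$ can be partitioned into W chains (de Bruijn et al. 1951). Fix such a partition and a separated family of size κ. Since the intervals are unrelated, we may assume that each $v_i$ with i < κ arises from $u_i$ by adding 1 to one coordinate $a_i$.

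Apply a uniformly random permutation π of the coordinates to the family. Each chain of the partition meets at most one of the κ−1 pairs.

Call a list *balanced* if every value occurs in it at least m/(2n) times. By the Chernoff bound, only an exponentially small fraction of all lists are unbalanced, hence o(W) of them.

Let $u_i$ be balanced and condition on $\pi u_i$. Its chain contains at most one list whose sum is larger by 1. The coordinate $\pi(a_i)$ is uniform over at least m/(2n) positions. So $\pi u_i$ and $\pi v_i$ lie in the same chain with probability at most 2n/m. Counting the expected number of chains met gives
$$W\ge(\kappa-1-o(W))(2-2n/m).$$

*Lower bound.* Fix r. For $x\in[n]^r$, let a be the first coordinate with $x_a\le2\lfloor n/2\rfloor$. It exists unless n is odd and x = (n,…,n). With $h=\lceil x_a/2\rceil$, pair x with the list obtained by exchanging the values 2h−1 and 2h in coordinate a. This gives $\lfloor n^r/2\rfloor$ disjoint comparable pairs.

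Number the pairs in the lexicographic order of $(a,h,x_{a+1},\dots,x_r)$, and let ρ(x) be the number of the pair containing x. If x ≤ x′ coordinatewise, then ρ(x) ≤ ρ(x′).

Extend both members of each pair by every suffix $y\in[n]^{m-r}$ whose sum is $\lfloor(m-r)(n+1)/2\rfloor-\rho(x)$. Suppose xy ≤ x′y′ for two extended lists. Then ρ(x) ≤ ρ(x′), and the sum of y is at most that of y′. This forces ρ(x) = ρ(x′) and y = y′. So the extended pairs are pairwise unrelated.

There are $(\lfloor n^r/2\rfloor n^{-r}+o(1))W$ of them. Since r is arbitrary, κ ≥ (1/2−o(1))W. ∎

## Appendix D: Proof of Theorem 3

The first half of the next proof is the even-splitting argument of Comăneci and Joswig (2024, Theorem 15).

**Lemma 1.** *Let Ω be a finite probability space, let Q be a set of N elements, and let α, β: Ω × Q → ℝ. There are q ∈ Q and events 𝒜, ℬ ⊆ Ω, each of probability at least 1/N, such that q minimizes α(A,·) + β(B,·) for all A ∈ 𝒜 and B ∈ ℬ.*

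**Proof.** For $p\in\mathbb R^Q$ put
$$g(p)=\mathbb E_A\min_q\big(\alpha(A,q)+p_q\big)-\frac1N\sum_qp_q.$$
This function is continuous, and is unchanged by adding a constant to all coordinates. When min p = 0, we have g(p) ≤ max α − (max p)/N. So g attains its maximum at some p.

Let $\mathcal A_q$ be the event that q minimizes α(A,·) + p. Lowering $p_q$ by a sufficiently small ε > 0 changes g by $\varepsilon(1/N-\Pr\mathcal A_q)$. Hence $\Pr\mathcal A_q\ge1/N$ for every q.

By averaging, some q minimizes β(B,·) − p on an event ℬ of probability at least 1/N. Take $\mathcal A=\mathcal A_q$ and add the two functions. ∎

Let b = |I|. A *boundary* is a sequence of distinct atoms of I, each marked 1 or 2. There are at most $(2b+1)^b$ boundaries.

Let $Q_h=T_h(R_h)$ for h = 1, 2. A set M of atoms from $Q_h$ and I *fits* $Q_h$ with a given boundary if M satisfies the hard rules of $Q_h$ and can be listed so that:

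- its atoms from I form exactly the sequence of the boundary;
- each of its atoms, except those marked 3−h, is the head of a rule of $Q_h$ whose body is true in M and whose positive body atoms are listed earlier.

**Lemma 2.** *The answer sets of Q₁ ∪ Q₂ are exactly the unions M₁ ∪ M₂ in which M₁ fits Q₁ and M₂ fits Q₂ with a common boundary. Here $M_h$ is the restriction of the answer set to the atoms of $Q_h$ and I. For one-way translations, the same holds with a system of only $2^b$ boundaries.*

**Proof.** We use the standard characterization by well-supported models (Fages 1994), which extends to choice rules. A model is an answer set iff it can be listed so that each atom heads a rule whose body is true and whose positive body atoms come earlier.

Given such a list, mark each atom of I with a module that supplies its rule, and restrict the list to each module. This gives M₁ and M₂.

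Conversely, lists for M₁ and M₂ share exactly the atoms of the boundary, in the same order, so they can be interleaved. Each rule has the same truth value in the union as in its own $M_h$. Each atom keeps a supporting rule, taken from the module of its mark if it belongs to I.

For a one-way translation, only boundaries with all marks 1 can fit Q₂ and Q₁ together. Whether M₂ fits then does not depend on the order of the boundary, since its atoms can be moved to the front in any order. So we may merge all such boundaries with the same set of atoms, and say that M₁ fits the merged boundary if it fits one of them. ∎

**Proof of Theorem 3(a).** Let Λ be the number of boundaries in Lemma 2. It suffices to prove log Λ ≥ L.

*Hard inputs.* Fix a separated family of size κ and put r = κs. Let Ω consist of the tuples $A=(A_1,\dots,A_\kappa)$, where each $A_i$ is a list of r subsets of τ. All entries are independent and uniform.

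Let R(A) be a set of constraints that excludes every subset of σ except
$$S_{v_i}\quad(i<\kappa)\qquad\text{and}\qquad S_{u_i}\cup w\quad(i\le\kappa,\ w\in A_i).$$
The preferred answer sets of $\Pi_0^s\cup R(A)\cup R(B)$ are the sets $S_{u_i}\cup w$ with $w\in A_i\cap B_i$, and the sets $S_{v_i}$ with i < κ and $A_i\cap B_i=\emptyset$.

Define the *tag* of a family of subsets of σ to be the least i < κ such that it contains $S_{v_i}$. If there is no such i, the tag is κ when the family contains some $S_{u_\kappa}\cup w$ with w ⊆ τ, and κ+1 otherwise. The tag of a union of families is the least of their tags.

Let t(A,B) be the tag of the family of preferred answer sets. Then:

- t(A,B) = i < κ implies $A_i\cap B_i=\emptyset$;
- t(A,B) = κ+1 implies $A_\kappa\cap B_\kappa=\emptyset$;
- t(A,B) = κ implies $A_i\cap B_i\ne\emptyset$ for all i.

*A large rectangle with constant tag.* Only finitely many modules are involved, so we may scale the priority levels into a single integer penalty. Let G−1 bound the absolute value of every module's penalty.

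Let Q consist of all pairs (x,t), where x is a boundary and t ∈ [κ+1] is called the tag of the pair, and of one more element ⋆ with tag κ+1. Then N = |Q| ≤ (κ+2)Λ. Define:

- α(A,(x,t)) as t/(κ+2) plus the least penalty of a set that fits T₁(R(A)) with boundary x and is decoded to a family with tag t;
- β(B,(x,t)) as the least penalty of a set that fits T₂(R(B)) with boundary x;
- α(A,⋆) = β(B,⋆) = G.

In the first two cases, the value is 4G if no such set exists.

By Lemma 2, α+β is below 2G at pairs that come from an answer set. It equals 2G at ⋆ and exceeds 2G elsewhere.

Suppose the translated program has an answer set. Penalties are integers and 0 < t/(κ+2) < 1. So every minimizer of α+β carries the least tag decoded from an optimal answer set, which is t(A,B) by correctness. If there is no answer set, the minimizer is ⋆, and again its tag is t(A,B) = κ+1.

Lemma 1 now gives events 𝒜 and ℬ, each of probability at least 1/N, such that t is constant on 𝒜 × ℬ.

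*Such rectangles are small.* Suppose the constant is not κ. Then there is one i with $A_i\cap B_i=\emptyset$ throughout the rectangle. The sets $\bigcup_{A\in\mathcal A}A_i$ and $\bigcup_{B\in\mathcal B}B_i$ are disjoint, so one of them contains at most half of the subsets of τ. The corresponding event has probability at most $2^{-r}$. Hence log N ≥ κs.

Suppose the constant is κ, and fix B ∈ ℬ. A random $A_i$ meets $B_i$ with probability at most $r^2/2^s$, independently for different i. Hence
$$1/N\le\Pr\mathcal A\le(r^2/2^s)^\kappa.$$

In both cases log N ≥ κ(s − 2 log(κs)). Since log(κ+2) ≤ 2κ,
$$\log\Lambda\ \ge\ \kappa\big(s-2\log(\kappa s)\big)-2\kappa\ =\ L.\qquad∎$$

**Proof of Theorem 3(b).** Write the bounded choices in (2) with plain choice rules and constraints, and omit the always true atoms on(j). Let $T_1(R)=\mathrm{ns}(\Pi_0^s\cup R)$, let T₂(R) consist of the κ copies of R, and let I = {a(j) : a ∈ σ, j ∈ [κ]}. Decode through *pAS*. This translation is one-way, and it is correct by Theorem 1(a).

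For the second claim, let I consist of b new atoms, and make the atoms a(j) private to the first module. The second module chooses its own private κ-tuple of subsets of σ, subject to its copies of the constraints. It remains to force the two tuples to be equal.

Assign a different ordering $g^\theta_1,\dots,g^\theta_b$ of I to each of the $2^{\kappa|\sigma|}$ tuples θ. For each θ, add the rules
$$g^\theta_h\leftarrow g^\theta_1,\dots,g^\theta_{h-1},\ Is_\theta.$$
The rules with odd h go into the first module and those with even h into the second. Here $Is_\theta$ is the conjunction of private literals saying that this module's tuple is θ. The first module also contains ⊥ ← not g for every g ∈ I.

If the tuples agree, all of I is derived. Otherwise, let h < b be the first position where their orderings differ. The common prefix is derived, and so is the h-th atom of the module responsible for position h. Every later rule of the other module needs that module's own h-th atom. Every later rule of the responsible module needs its (h+1)-st atom. So nothing more is derived, and a constraint is violated.

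The answer sets therefore correspond to those of the one-way translation, with the same penalties and decoded sets.

The asymptotic statements follow from (a) and (b), since |σ| = s + O(1), L = (κ−o(1))s and log b! = (1+o(1)) b log b. ∎

## Appendix E: Proof of Theorem 4

**(a)** Call a candidate *tidy* if, for each ordered cr-rule i, it contains both or neither of appl(i) and fired(i). Let used(S) be the set of i ∈ [m] with appl(i) ∈ S or fired(i) ∈ S. Let F be the family of sets used(S) for tidy candidates S.

*Claim.* The preferred answer sets are the projections of the tidy candidates S for which used(S) is inclusion-minimal in F.

Let S be an untidy candidate. For each offending i, delete appl(i), fired(i) and all appl(choice(i,l)) from S and from the added facts. The rules deriving $C_i^l$ need both appl(i) and a *choice* atom, so they are inapplicable before and after the deletion. No constraint becomes violated, because *appl* atoms occur only positively in constraints, and the constraint containing *not fired(i)* also contains appl(i).

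The result is thus a generalized answer set with the same *isPreferred* atoms and strictly fewer *appl* atoms. Anything dominating it would dominate S. So it is a tidy candidate. Consequently, only tidy candidates are minimal, and minimality can be tested against tidy candidates alone.

Two candidates that fire rule i make the same choice for it, since otherwise one would dominate the other. So for tidy candidates, inclusion between the sets of *appl* atoms is equivalent to inclusion between the sets used(S). This proves the claim.

By splitting, the answer sets of crns(Π) correspond to arbitrary tuples of generalized answer sets. If there are no generalized answer sets, we are done.

Let E be the set of all *threat* and *worse* atoms that (8) derives from any generalized answer set. There are at most m(m−1) *threat* atoms, and each needs one witness. For each i, all atoms worse(i,l′) in E have a common witness, namely one whose choice for rule i is least. So m² name spaces suffice to derive E, and every optimal answer set contains E.

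The relation *isPreferred* never links a rule index with a *choice* term. It links choice(i,l) to choice(i′,l′) exactly when i = i′ and l < l′. Also, no generalized answer set dominates itself. Hence, when E is derived, (9) marks exactly the dominated name spaces. Together with (10), bad(j) is false exactly when name space j holds a tidy candidate. If F is empty, nothing is reported, as required.

Otherwise, order the subsets of [m] by X ≻ Y iff X ⊊ Y. This is the order of Theorem 2(b) with n = 2, so its invariant is γ(m). When E is derived, the beaten sets all lie in beat(F).

By Proposition 1, the remaining γ(m) name spaces can derive all of beat(F) while holding any prescribed tidy candidate whose set of used rules is inclusion-minimal in F. So the optimal answer sets are those that derive both E and beat(F). By (11) and the claim, they report exactly the preferred answer sets.

**(b)** Let P be the family of subsets of [m] with the order just defined, and put $S_X=\{a_i:i\in X\}$. The programs in question have no *prefer* atoms, so nothing is dominated.

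For any set R of constraints, the candidates of $\Pi_0^s\cup R$ therefore project to the sets $S_X\cup w$ with w ⊆ τ that satisfy R. The preferred ones are those whose X is ≻-maximal among them. The same holds for Π₀ ∪ R with τ = ∅.

These are the only properties of Π₀ and $\Pi_0^s$ used in the proofs of Theorems 1(b) and 3(a). Both proofs therefore apply with κ = γ(m). ∎
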